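\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\H}{\mathbb{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Scalar Log-Sobolev Implies Matrix Log-Sobolev\\ for Log-Concave Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a log-concave probability measure on $\R^n$ with a log-Sobolev inequality also has a log-Sobolev inequality for positive definite $d\times d$ matrix valued functions. The constant grows by at most a universal factor, independent of both $n$ and $d$. It follows that matrix valued Lipschitz functions are subgaussian in the operator norm under such a measure, with no uniform convexity assumption. The main new ingredient is a covariance inequality, proved by combining hypercontractivity with estimation in Gaussian noise.
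\end{abstract}

\section{Introduction}
A Poincar\'e inequality gives exponential tails for real Lipschitz functions. The standard route to Gaussian tails (see e.g. \cite{BGL}) is the log-Sobolev inequality. A probability measure $\mu$ on $\R^n$ satisfies it with constant $\alpha>0$ if
\begin{equation}\label{eqn:lsi}
\E_\mu [f^2\log f^2]-\E_\mu [f^2]\log \E_\mu [f^2]\le 2\alpha\, \E_\mu|\nabla f|^2
\end{equation}
for all bounded smooth $f:\R^n\to\R$.

For functions with values in $\H_d$, the Hermitian $d\times d$ matrices, the first of these two implications is well understood. Garg, Kathuria, and Srivastava \cite{GKS} showed that the scalar Poincar\'e inequality implies its matrix version (see also \cite{HTa}), and the latter gives exponential concentration in the operator norm \cite{ABY}. The resulting bound on the expected deviation is of order $\log d$, whereas Gaussian concentration would give $\sqrt{\log d}$. Junge and Zeng \cite{JZ} and Huang and Tropp \cite{HTa,HTb} raised the problem of obtaining the better rate from a log-Sobolev inequality, and they obtained it under the stronger assumption of positive Bakry--\'Emery curvature.

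The matrix version of \eqref{eqn:lsi} \cite{CT,CHT,GJL} is also known as the complete modified log-Sobolev inequality. It has been established for specific classes, such as uniformly log-concave measures and their bounded perturbations \cite{LJL} and, in the discrete setting, Lorentzian measures \cite{Erc}. There are general bounds in terms of $L^1\to L^\infty$ mixing times \cite{BGJ,GJLL}, but these times grow with the dimension already for the uniform measure on a cube.

Here we show that for log-concave measures the scalar inequality is all that needs to be checked. For a random positive definite matrix $\rho$, let
$$\Ent(\rho):=\E\tr(\rho\log\rho)-\tr(\E\rho\,\log\E\rho).$$
Call a function $\rho:\R^n\to\H_d$ {\em admissible} if it is smooth, it is bounded along with each of its derivatives, and $\rho\succeq c\,\Id$ for some $c>0$. Its entropy and Fisher information are
$$\Ent_\mu(\rho):=\Ent(\rho(X))\ \text{ for }X\sim\mu,\qquad \JJ_\mu(\rho):=\E_\mu\sum_{i=1}^n\tr\big(\partial_i\rho\;\partial_i\log\rho\big).$$

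\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\mu$ be a log-concave probability measure on $\R^n$ satisfying \eqref{eqn:lsi} with constant $\alpha$. Then
\begin{equation}\label{eqn:mlsi}
\Ent_\mu(\rho)\le C\alpha\,\JJ_\mu(\rho)
\end{equation}
for every $d\ge1$ and every admissible $\rho:\R^n\to\H_d$.
\end{theorem}

For $d=1$ and $C=1/2$, \eqref{eqn:mlsi} is \eqref{eqn:lsi} with $\rho=f^2$. Thus the optimal scalar and matrix constants of a log-concave measure agree up to a universal factor. A known transport argument then gives matrix concentration.

\begin{corollary}\label{cor:conc}
Let $\mu,\alpha,C$ be as in Theorem \ref{thm:main}. Let $F:\R^n\to\H_d$ be Lipschitz, with $\sum_i(\partial_iF)^2\preceq\sigma^2\Id$ Lebesgue almost everywhere. Then for all $\theta\in\R$,
\begin{equation}\label{eqn:laplace}
\E_\mu\tr e^{\theta(F-\E_\mu F)}\le d\,e^{C\alpha\sigma^2\theta^2}.
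\end{equation}
In particular, for all $r>0$,
$$\P_\mu\big(\|F-\E_\mu F\|_{op}\ge r\big)\le 2d\,e^{-r^2/(4C\alpha\sigma^2)},\qquad \E_\mu\|F-\E_\mu F\|_{op}\le2\sigma\sqrt{C\alpha\log 2d}.$$
\end{corollary}

Diagonal Gaussian matrices show that the order $\sqrt{\log d}$ is optimal. The hypothesis can be verified through scalar tail bounds. By a theorem of Milman \cite{Mil}, Gaussian concentration of real Lipschitz functions implies \eqref{eqn:lsi} for log-concave measures, with dimension-free constants. So for these measures scalar Gaussian concentration implies matrix Gaussian concentration. According to the recent preprint \cite{OAI}, a centered log-concave density whose linear marginals are subgaussian with parameter $a$ even satisfies \eqref{eqn:lsi} with $\alpha=O(a^2)$. Given that result, it is enough to test scalar linear functions. Our proofs use neither of these two results.

We do not settle the question for measures that are not log-concave, or for general Markov semigroups. We also do not know whether one can take $C=1/2$; the constant from our proof is very large.

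The proof runs a diffusion and asks what could keep the matrix Fisher information from decaying. By log-concavity, slow decay forces $\nabla\log\rho$ to be almost constant along the path. Separately, Lieb's concavity theorem shows that the random vector with entries $\tr(\rho(X)\,\partial_i\log\rho(z))$ can be described with little information once the point $z$ is known. This vector therefore has short descriptions given either of two nearly independent points of the path, and scalar hypercontractivity turns these into a short description given neither. Such a vector cannot correlate much with the subgaussian vector $X$, while slow decay makes the correlation large. Sections \ref{sec:fisher} and \ref{sec:cov} contain the two halves of this argument. We combine them for a Gaussian smoothing of $\mu$ in Section \ref{sec:smooth}, and remove the smoothing in Section \ref{sec:proof}.

\section{Matrix Fisher Information}\label{sec:fisher}
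For $\rho\succ0$ and $A\in\H_d$, let $\Lambda_\rho A:=\int_0^1\rho^uA\rho^{1-u}du$. In an eigenbasis of $\rho$, this multiplies $A_{kl}$ by the logarithmic mean of the $k$th and $l$th eigenvalues. The inverse $\Lambda_\rho^{-1}$ is the derivative of $\log$ at $\rho$, and hence the Hessian of the convex function $\tr(\rho\log\rho)$. For tuples $\Theta,\Xi\in\H_d^n$, on which $\Lambda_\rho$ acts componentwise, put
$$\langle\Theta,\Xi\rangle:=\sum_i\tr(\Theta_i\Xi_i),\qquad\|\Theta\|_\rho^2:=\langle\Theta,\Lambda_\rho\Theta\rangle.$$
Then $\nabla\rho=\Lambda_\rho\nabla\log\rho$ and $\JJ_\mu(\rho)=\E_\mu\|\nabla\log\rho\|_\rho^2$. Lieb's theorem \cite{Lie} says that $\rho\mapsto\tr(A\rho^uA\rho^{1-u})$ is concave for $u\in[0,1]$, so
\begin{equation}\label{eqn:lieb}
\rho\mapsto\|\Theta\|_\rho^2\quad\text{is concave.}
\end{equation}
Real $n\times n$ matrices act on the index $i$ of a tuple. Since $\|\cdot\|_\rho$ is a Hilbert tensor product norm on $\R^n\otimes\H_d$, inequalities between quadratic forms on $\R^n$ carry over to it, as in \cite{GKS}.

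\begin{lemma}\label{lem:diff}
Let $dZ_t=-\nabla U_t(Z_t)\,dt+dB_t$ on $[0,T]$. Assume that $U_t(z)$ is piecewise smooth in $t$ and smooth in $z$, that each of its $z$-derivatives of order at least two is bounded, and that $0\preceq\nabla^2U_t\preceq\kappa_t\Id$. For admissible $\rho$, set
$$\rho_t(z):=\E[\rho(Z_T)\mid Z_t=z],\qquad\Theta_t:=\nabla\log\rho_t(Z_t),\qquad\JJ_t:=\E\|\Theta_t\|^2_{\rho_t(Z_t)}.$$
Then each $\rho_t$ is admissible, $\JJ_t$ is nondecreasing, and for $0\le r\le t\le T$,
\begin{align}
0\le \Ent(\rho(Z_T))-\Ent(\rho_0(Z_0))&\le \tfrac T2\,\JJ_T,\label{eqn:loss}\\
\E\|\Theta_t-\Theta_r\|^2_{\rho_t(Z_t)}&\le\Big(1+\frac12\int_r^t\kappa_u\,du\Big)(\JJ_t-\JJ_r).\label{eqn:stable}
\end{align}
\end{lemma}
\begin{proof}
The noise is additive, so the flow is smooth in its starting point, with deterministic bounds on all its derivatives. This gives admissibility.

Fix $r\le t$ and let $\kappa=\int_r^t\kappa_udu$. Let $M_u$ be the transpose of the Jacobian $\partial Z_t/\partial Z_u$ of the flow, and write $M=M_r$. For $v\in\R^n$, the vector $v_u=M_uv$ solves $\dot v_u=\nabla^2U_u(Z_u)v_u$ with $v_t=v$. Hence $|v_u|$ is nondecreasing and $|\dot v_u|^2\le\frac{\kappa_u}{2}\frac{d}{du}|v_u|^2$. By Cauchy--Schwarz,
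\begin{equation}\label{eqn:jac}
|Mv|\le|v|,\qquad|v-Mv|^2\le\frac\kappa2\big(|v|^2-|Mv|^2\big).
\end{equation}
Abbreviate $\|\cdot\|=\|\cdot\|_{\rho_t(Z_t)}$ and $Q=\E\|M\Theta_t\|^2$. By \eqref{eqn:jac}, $Q\le\JJ_t$ and $\E\|\Theta_t-M\Theta_t\|^2\le\frac\kappa2(\JJ_t-Q)$.

Differentiating $\rho_r(z)=\E[\rho_t(Z_t)\mid Z_r=z]$ gives $\nabla\rho_r(Z_r)=\E[\Lambda_{\rho_t(Z_t)}M\Theta_t\mid Z_r]$. Therefore $\E\langle\Theta_r,\Lambda_{\rho_t(Z_t)}M\Theta_t\rangle=\JJ_r$. Also $\E\|\Theta_r\|^2\le\JJ_r$, by \eqref{eqn:lieb} and Jensen's inequality given $Z_r$. Expanding the square,
$$\E\|M\Theta_t-\Theta_r\|^2\le Q-\JJ_r.$$
In particular $\JJ_r\le Q\le\JJ_t$. The triangle inequality and the bound $(\sqrt{\kappa x/2}+\sqrt y)^2\le(1+\kappa/2)(x+y)$ now give \eqref{eqn:stable}.

Finally, the martingale $\rho_t(Z_t)$ has differential $\sum_i\partial_i\rho_t(Z_t)\,dB^i_t$. By It\^o's formula, the entropy difference in \eqref{eqn:loss} equals $\frac12\int_0^T\JJ_t\,dt$.
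\end{proof}

The potentials we need come from Gaussian smoothing. Throughout, $G$ denotes a standard Gaussian vector. Let $\mu$ be log-concave, and for $s>0$ write $\mu_s:=\mu*N(0,s\,\Id)=e^{-V_s(x)}dx$. The function $V_s$ is convex by Pr\'ekopa's theorem. For $X\sim\mu$ independent of $G$,
$$\nabla^2V_s(y)=s^{-1}\Id-s^{-2}\Cov(X\mid X+\sqrt sG=y),\qquad\text{so}\qquad0\preceq\nabla^2V_s\preceq s^{-1}\Id.$$
The higher derivatives of $V_s$ are multiples of the cumulants of the same conditional law. This law is log-concave with covariance at most $s\,\Id$, so these derivatives are bounded in $y$, locally uniformly in $s$. Lemma \ref{lem:diff} therefore applies to Brownian motion, to the following two standard processes, and to their concatenations.
\begin{itemize}
\item The {\em Langevin diffusion} for $\mu_s$ has $U_t=V_s/2$. It is reversible with respect to $\mu_s$.
\item The {\em reverse diffusion} from $\mu_{s+R}$ to $\mu_s$ has $Z_0\sim\mu_{s+R}$ and $U_t=V_{s+R-t}$ for $t\in[0,R]$. It is the time reversal of a Brownian motion started from $\mu_s$ and run for time $R$ \cite{HP}.
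\end{itemize}
If $\mu$ satisfies \eqref{eqn:lsi} with constant $\alpha$, then by tensorization $\mu_s$ does so with constant $\alpha+s$.

\section{A Covariance Inequality}\label{sec:cov}
We measure the complexity of a bounded random vector $a$, given a random variable $S$, by observing it in independent Gaussian noise. Write $I$ for mutual information in nats, and for $s>0$ let
\begin{gather*}
h_{a|S}(s):=I(a;\,sa+G\mid S),\qquad m_{a|S}(s):=\E\big|a-\E[a\mid sa+G,S]\big|^2,\\
\gamma(a|S):=\int_0^\infty h_{a|S}(s)\frac{ds}{s^2}.
\end{gather*}
The function $m_{a|S}$ is nonincreasing, and the I-MMSE identity \cite{GSV} states that $h_{a|S}(s)=\int_0^s r\,m_{a|S}(r)\,dr$. Hence $\gamma(a|S)=\int_0^\infty m_{a|S}(s)\,ds$, and for $\lambda>0$ we have $\gamma(\lambda a|S)=\lambda\gamma(a|S)$ and
\begin{equation}\label{eqn:immse}
\frac{s^2}2m_{a|S}(s)\le h_{a|S}(s)\le\frac{s^2}2\E|a|^2,\qquad\sum_{j\in\Z}2^{-j}h_{a|S}(\lambda2^j)\le2\lambda\,\gamma(a|S).
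\end{equation}
Extra observations can only reduce an estimation error. So $m$, $h$, and $\gamma$ do not increase when $S$ is refined, and they are subadditive when vectors are concatenated. Averaging $k$ observations with independent noises then shows that
\begin{equation}\label{eqn:sums}
h_{b_1+\dots+b_k|S}(s)\le\sum_{l=1}^kh_{b_l|S}(\sqrt k\,s).
\end{equation}
We also recall a consequence of the variational formula for relative entropy. If $\E e^{\langle u,\xi\rangle}\le e^{b|u|^2/2}$ for all $u$, then for every random variable $W$,
\begin{equation}\label{eqn:dv}
\E\big|\E[\xi\mid W]\big|^2\le2b\,I(\xi;W).
\end{equation}

The next lemma links these classical quantities to matrix entropy. The first part of its proof adapts Zadik's Bayesian proof of the majorizing measure theorem \cite{Zad} to couplings with a fixed marginal; Liu \cite{Liu} gave a rate--distortion form of such bounds.

\begin{lemma}\label{lem:width}
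Let $\rho$ be a random matrix with values in a compact set of positive definite matrices, and let $\Theta\in\H_d^n$ be a bounded function of $S$. Then the vector $a=(\tr(\rho\,\Theta_i))_{i\le n}$ satisfies
$$\gamma(a|S)\le4\Big(2\Ent(\rho)\;\E\|\Theta\|^2_{\E[\rho|S]}\Big)^{1/2}.$$
\end{lemma}
\begin{proof}
The average of the conditional entropies of $\rho$ given $S$ is at most $\Ent(\rho)$. By conditioning and Cauchy--Schwarz, we may therefore assume that $S$ and $\Theta$ are deterministic.

Let $w$ be the supremum of $\E\langle a',G\rangle$ over all couplings of $G$ with a vector $a'$ distributed as $a$. With $a$ and $G$ independent, define
$$\phi(s):=\sup_{a'}\Big\{\E\langle a',G\rangle-\frac s2\E|a'-a|^2\Big\}=\sup_{a'}\E\langle a',sa+G\rangle-s\,\E|a|^2,$$
where $a'$ is distributed as $a$ and is coupled arbitrarily with $(a,G)$. We have $\phi\le w$, and the choice $a'=a$ shows that $\phi\ge0$. By the second expression, the supremum is attained by a randomized function $a'$ of $sa+G$, and for this choice $\E|a'-a|^2\ge m_a(s)$. Using the same $a'$ at $s/2$ gives $\phi(s/2)\ge\phi(s)+\frac s4m_a(s)$. Summing over $s=2^j$,
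$$\gamma(a)\le\sum_{j\in\Z}2^jm_a(2^j)\le4w.$$

To bound $w$, extend a coupling of $a$ and $G$ to a coupling of $\rho$ and a Brownian motion $B$ with $B_1=G$. Write the martingale $\tau_t=\E[\rho\mid (B_u)_{u\le t}]$ as $d\tau_t=\sum_i\Lambda_{\tau_t}\Xi_{t,i}\,dB_t^i$. It\^o's formula and Jensen's inequality give $\frac12\E\int_0^1\|\Xi_t\|_{\tau_t}^2dt=\Ent(\tau_1)\le\Ent(\rho)$. By \eqref{eqn:lieb}, $\E\|\Theta\|^2_{\tau_t}\le\|\Theta\|^2_{\E\rho}$. Thus
$$\E\langle a,G\rangle=\E\int_0^1\langle\Theta,\Lambda_{\tau_t}\Xi_t\rangle\,dt\le\|\Theta\|_{\E\rho}\sqrt{2\Ent(\rho)}.\qedhere$$
\end{proof}

Call a pair $(S_1,S_2)$ {\em hypercontractive} if $\E f(S_1)g(S_2)\le\|f(S_1)\|_{3/2}\|g(S_2)\|_{3/2}$ for all $f,g\ge0$. We use the standard entropic form of this property (see \cite{CC}): for every random variable $W$,
$$I(W;S_1)+I(W;S_2)\le\tfrac32\,I(W;S_1,S_2).$$
To obtain it, take $f^{3/2}$ and $g^{3/2}$ to be the relative densities of $S_1$ and $S_2$ given $W$, and insert $\log(fg)$ into the variational formula. Now let $W=sa+G$. Then $I(W;S_i)=h_a(s)-h_{a|S_i}(s)$ and $I(W;S_1,S_2)\le h_a(s)$, so
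\begin{equation}\label{eqn:two}
h_a(s)\le2h_{a|S_1}(s)+2h_{a|S_2}(s).
\end{equation}

The following proposition is the main step, and it involves no matrices. It allows the vector that is simple given $S_1$ to differ slightly from the one that is simple given $S_2$. The point is that the conditional scale $\sqrt R$ of $X$ appears only with the small factor $\eps$.

\begin{proposition}\label{prop:cov}
Let $(S_1,S_2)$ be a hypercontractive pair of functions of $S$. Let $X$ be a random vector in $\R^n$ such that for all $u\in\R^n$,
$$\E e^{\langle u,X-\E X\rangle}\le e^{|u|^2},\qquad\E\big[e^{\langle u,X-\E[X|S]\rangle}\mid S\big]\le e^{R|u|^2/2}.$$
Let $a_1,a_2$ be bounded random vectors in $\R^n$ such that, for some $w,\eps>0$,
$$\gamma(a_1|S_1)\le w,\qquad\gamma(a_2|S_2)\le w,\qquad\gamma(a_1-a_2|S)\le\eps w.$$
Then
$$\E\big\langle a_1,X-\E[X\mid S]\big\rangle\le144\big(\eps^{-1}+\eps\sqrt R\big)\,w.$$
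\end{proposition}
\begin{proof}
We first split the covariance into scales. The concatenation $A=(a_1,(a_1-a_2)/\eps)$ satisfies $\gamma(A|S)\le2w$. Let $B$ be an independent Brownian motion in $\R^{2n}$, and for $j\in\Z$ let $\FF_j$ be generated by $S$ and $(tA+B_t)_{t\le4^j}$. The endpoint of this path is a sufficient statistic, so $h_j:=I(A;\FF_j\mid S)=h_{A|S}(2^j)$. By \eqref{eqn:immse},
\begin{equation}\label{eqn:hj}
\sum_j2^{-j}h_j\le4w,\qquad\E\big|A-\E[A\mid\FF_j]\big|^2\le2\cdot4^{-j}h_j.
\end{equation}
Put $X_j=\E[X\mid\FF_j]$ and $\xi_j=X_{j+1}-X_j$. Data processing and \eqref{eqn:dv}, applied given $S$, yield $\E|X_j-\E[X\mid S]|^2\le2Rh_j$. Hence $\E|\xi_j|^2\le2Rh_{j+1}$, and $X_j\to\E[X\mid S]$ in $L^2$ as $j\to-\infty$. Since $a_1$ is measurable with respect to $\FF_\infty$,
\begin{equation}\label{eqn:split}
\E\big\langle a_1,X-\E[X\mid S]\big\rangle=\sum_j\E\langle a_1,\xi_j\rangle.
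\end{equation}

Fix $j$. Draw $(a_1',a_2')$ from the conditional law of $(a_1,a_2)$ given $\FF_j$, conditionally independently of everything else, and let $D=a_1-a_1'$. Since $\E[\xi_j\mid\FF_j]=0$, we have $\E\langle a_1,\xi_j\rangle=\E\langle D,\xi_j\rangle$. We can also write $D=a_2-a_2'+\Delta$, where $\Delta=(a_1-a_2)-(a_1'-a_2')$. By \eqref{eqn:hj},
$$\E|D|^2\le4^{1-j}h_j,\qquad\E|\Delta|^2\le\eps^24^{1-j}h_j.$$

Next we describe $D$ at a finer resolution, without using $S$. Let $s=2^j\eps^{-2}$, let $W=sD+G$ with $G$ independent, and set $r_j=I(D;W)$. The pairs $(a_i',S)$ and $(a_i,S)$ have the same law. Applying \eqref{eqn:sums} to the two expressions for $D$ therefore gives
\begin{align*}
h_{D|S_1}(s)&\le2h_{a_1|S_1}(2s),\\
h_{D|S_2}(s)&\le2h_{a_2|S_2}(2s)+\tfrac32s^2\E|\Delta|^2\le2h_{a_2|S_2}(2s)+6\eps^{-2}h_j.
\end{align*}
By \eqref{eqn:two}, $r_j$ is at most twice the sum of these bounds. Summing over $j$ with \eqref{eqn:immse} and \eqref{eqn:hj},
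\begin{equation}\label{eqn:rj}
\sum_j2^{-j}r_j\le(16+16+48)\,\eps^{-2}w=80\,\eps^{-2}w.
\end{equation}

Let $\hat D=\E[D\mid W]$. By \eqref{eqn:immse}, $\E|D-\hat D|^2\le2r_j/s^2$, so
$$\E\langle D-\hat D,\xi_j\rangle\le2\eps^2\sqrt R\;2^{-j}\sqrt{r_jh_{j+1}}.$$
For $\hat D$ we use the unconditional bound on $X$. By Jensen's inequality, each $X_k-\E X$ satisfies the hypothesis of \eqref{eqn:dv} with $b=2$, and $I(X_k;W)\le r_j$ by data processing. Taking $k=j,j+1$ gives $\|\E[\xi_j\mid W]\|_{L^2}\le4\sqrt{r_j}$. Thus
$$\E\langle\hat D,\xi_j\rangle\le\|D\|_{L^2}\,\big\|\E[\xi_j\mid W]\big\|_{L^2}\le8\cdot2^{-j}\sqrt{r_jh_j}.$$
Insert the last two displays into \eqref{eqn:split}. By Cauchy--Schwarz, \eqref{eqn:hj}, and \eqref{eqn:rj}, the sum is at most $2\sqrt{640}\,\eps\sqrt R\,w+8\sqrt{320}\,\eps^{-1}w$.
\end{proof}

\section{Smoothed Case}\label{sec:smooth}
In this section $\mu$ is log-concave and satisfies \eqref{eqn:lsi} with $\alpha=1$. We prove \eqref{eqn:mlsi} for $\pi:=\mu_1$, which has log-Sobolev constant at most $2$. The first step says that unless the Fisher information is already small, it can be reduced at a controlled cost in entropy.

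\begin{proposition}\label{prop:step}
There is a universal constant $C_1$ with the following property. Let $\rho$ be admissible, and let $N\ge1$ be an integer with $N^6\JJ_\pi(\rho)>C_1\Ent_\pi(\rho)$. Then there is an admissible $\tilde\rho$, obtained by applying a Markov kernel to $\rho$, such that
$$\JJ_\pi(\tilde\rho)\le\Big(1-\frac1{32N}\Big)\JJ_\pi(\rho),\qquad0\le\Ent_\pi(\rho)-\Ent_\pi(\tilde\rho)\le3N^4\JJ_\pi(\rho).$$
\end{proposition}
\begin{proof}
Write $H=\Ent_\pi(\rho)$, $\JJ=\JJ_\pi(\rho)$, $R=N^4$, and $\delta=1/(32N)$. Start a process $Z$ from $\pi$ and run, in this order,
\begin{enumerate}
\item the Langevin diffusion for $\pi$, for time $4N$;
\item Brownian motion, for time $R$;
\item the reverse diffusion from $\mu_{1+R}$ to $\pi$.
\end{enumerate}
Let $t_*=4N+R$ and $T=4N+2R$, and put $Y=Z_{t_*}$ and $X=Z_T$. Then $X\sim\pi$, and $(X,Y)$ is distributed as $(X,X+\sqrt RG)$ with $G$ independent of $X$.

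We use the notation of Lemma \ref{lem:diff}, with $\kappa_t=1/2$ in the first phase and $\kappa_t=0$ in the second. Note that $\JJ_T=\JJ$. Take $\tilde\rho=\rho_0$. The entropy bounds follow from \eqref{eqn:loss}, since $T/2\le3N^4$.

Suppose for contradiction that $\JJ_0>(1-\delta)\JJ$. By monotonicity, all the $\JJ_t$ lie in $[(1-\delta)\JJ,\JJ]$. Divide $[0,4N]$ into $N$ intervals of length $4$. One of them, say $[t_2,t_1]$, has $\JJ_{t_1}-\JJ_{t_2}\le\delta\JJ/N$. By \eqref{eqn:stable},
\begin{equation}\label{eqn:close}
\E\|\Theta_{t_1}-\Theta_{t_2}\|^2_{\rho_{t_1}(Z_{t_1})}\le\frac{2\delta\JJ}N\le\frac{\JJ}{N^2},\qquad
\E\|\Theta_{t_*}-\Theta_{t_1}\|^2_{\rho_{t_*}(Y)}\le(1+N)\delta\JJ\le\frac\JJ{16}.
\end{equation}
For $k=1,2$ set
$$S_k=Z_{t_k},\qquad S=(S_1,S_2,Y),\qquad a_k=\big(\tr(\rho(X)\,\Theta_{t_k,i})\big)_{i\le n}.$$

We check the hypotheses of Proposition \ref{prop:cov}. By Gross's theorem \cite[Section 5.2]{BGL}, the Langevin semigroup at time $t$ is a contraction from $L^p(\pi)$ to $L^q(\pi)$ whenever $q-1\le(p-1)e^{t/2}$. This holds for $t=4$, $p=3/2$, $q=3$, so $(S_1,S_2)$ is hypercontractive. Herbst's argument gives the unconditional bound on $X$. By the Markov property, the conditional density of $X$ given $S$ is proportional to
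\begin{equation}\label{eqn:post}
\exp\big(-V_1(x)-|x-Y|^2/2R\big).
\end{equation}
This density is $1/R$-uniformly log-concave, so the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{BGL} give the conditional bound. Finally, $\E[\rho(X)\mid S_k]=\rho_{t_k}(S_k)$, and $\E[\rho(X)\mid S_1,S_2]=\rho_{t_1}(S_1)$ because $t_2<t_1$. With $w=4\sqrt{2H\JJ}$, Lemma \ref{lem:width} and \eqref{eqn:close} give
$$\gamma(a_k|S_k)\le w,\qquad\gamma(a_1-a_2|S)\le\gamma(a_1-a_2|S_1,S_2)\le w/N.$$
Proposition \ref{prop:cov} with $\eps=1/N$ now yields
\begin{equation}\label{eqn:upper}
\E\big\langle a_1,X-\E[X\mid S]\big\rangle\le288Nw.
\end{equation}

On the other hand, differentiating the average of $\rho$ under \eqref{eqn:post} with respect to $Y$ shows that
$$\E\big[\rho(X)\,(X-\E[X\mid S])_i\mid S\big]=R\,\partial_i\rho_{t_*}(Y).$$
Hence, by Cauchy--Schwarz and \eqref{eqn:close},
$$\E\big\langle a_1,X-\E[X\mid S]\big\rangle=R\,\E\big\langle\Theta_{t_1},\Lambda_{\rho_{t_*}(Y)}\Theta_{t_*}\big\rangle\ge R\Big(\JJ_{t_*}-\frac\JJ4\Big)\ge\frac{N^4\JJ}2.$$
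Comparing with \eqref{eqn:upper} gives $N^6\JJ\le2\cdot2304^2H$. This contradicts the hypothesis for $C_1=2\cdot2304^2$.
\end{proof}

\begin{proposition}\label{prop:smooth}
There is a universal constant $C_2$ such that $\Ent_\pi(\rho)\le C_2\JJ_\pi(\rho)$ for all admissible $\rho$.
\end{proposition}
\begin{proof}
Choose $c,c'>0$ with $c\,\Id\preceq\rho\preceq c'\Id$; Markov kernels preserve these bounds. If an admissible $\tau$ satisfies them, then the spectrum of $\Lambda_\tau$ lies in $[c,c']$. Taylor's theorem and the trace of the matrix Poincar\'e inequality \cite{GKS} for $\pi$ then give
\begin{equation}\label{eqn:crude}
\Ent_\pi(\tau)\le\frac1{2c}\E_\pi\tr(\tau-\E_\pi\tau)^2\le\frac1c\,\E_\pi\langle\nabla\tau,\nabla\tau\rangle\le\frac{c'}c\JJ_\pi(\tau).
\end{equation}

We may assume that $H:=\Ent_\pi(\rho)>0$. We construct a sequence $\rho^{(k)}$, starting from $\rho^{(0)}=\rho$, with entropies $H_k\le H$. Define $x_k\ge0$ by $\JJ_\pi(\rho^{(k)})=C_1Hx_k^6$. It suffices to bound $x_0$ below by a universal constant, so assume $x_0\le1$.

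If $x_k=0$, let $\rho^{(k+1)}=\rho^{(k)}$. If $0<x_k\le1$, choose an integer $N$ with $1/x_k<N\le2/x_k$, and let $\rho^{(k+1)}$ be given by Proposition \ref{prop:step}. In both cases
$$x_{k+1}\le x_k\Big(1-\frac{x_k}{64}\Big)^{1/6}\le x_k-\frac{x_k^2}{384},\qquad H_k-H_{k+1}\le48\,C_1Hx_k^2.$$
The first inequality shows that $\sum_kx_k^2\le384x_0$. In particular $x_k\to0$, and so $H_k\to0$ by \eqref{eqn:crude}. Summing the second inequality gives $H\le48\cdot384\,C_1Hx_0$, which is the required lower bound on $x_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
By scaling we may take $\alpha=1$. Fix an admissible $\rho$ and $0<s<1$, and apply Lemma \ref{lem:diff} to the reverse diffusion from $\pi=\mu_1$ to $\mu_s$. It produces an admissible $\rho_0$ with $\JJ_\pi(\rho_0)\le\JJ_{\mu_s}(\rho)$. By \eqref{eqn:loss} and Proposition \ref{prop:smooth},
$$\Ent_{\mu_s}(\rho)\le\Ent_\pi(\rho_0)+\tfrac12\JJ_{\mu_s}(\rho)\le\big(C_2+\tfrac12\big)\JJ_{\mu_s}(\rho).$$
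All the integrands involving $\rho$ are bounded and continuous, and $\mu_s\to\mu$ weakly as $s\to0$. This proves the theorem with $C=C_2+1/2$. \qed

\medskip
The passage to concentration is the matrix form of the argument of Otto and Villani \cite{OV}, which appears in \cite{CM,GJL,Erc}. We include it for completeness.

\begin{proof}[Proof of Corollary \ref{cor:conc}]
Mollifying $F$ preserves the bound on $\sum_i(\partial_iF)^2$, by operator convexity of the square. So does the substitution $x_i\mapsto k\tanh(x_i/k)$. By dominated convergence for the mean and Fatou's lemma for the exponential, we may thus assume that $F$ is smooth and bounded along with each of its derivatives. It is then enough to prove \eqref{eqn:laplace} for $\mu_s$, with $\beta=C(\alpha+s)$ in place of $C\alpha$, and to let $s\to0$.

Take all expectations under $\mu_s$, and assume $\E F=0$ and $\theta\ge0$. Let $L=\E\tr e^{\theta F}$ and $\rho=e^{\theta F}/L$. Let $P_t$ be the Langevin semigroup for $\mu_s$, and let $H(t)$ and $J(t)$ be the entropy and Fisher information of $P_t\rho$. Then $H'=-J/2$, and $H\le\beta J$ by Theorem \ref{thm:main}. The logarithmic mean is at most the arithmetic mean, so $\E\|\nabla F\|_{P_t\rho}^2\le\sigma^2\,\E\tr P_t\rho=\sigma^2$. Hence, as long as $H(t)>0$,
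$$-\frac d{dt}\E\tr(FP_t\rho)=\frac12\E\langle\nabla F,\nabla P_t\rho\rangle\le\frac\sigma2\sqrt{J(t)}\le-2\sigma\sqrt\beta\,\frac d{dt}\sqrt{H(t)}.$$
Since $P_t\rho\to\E\rho$, integration gives $\E\tr(F\rho)\le2\sigma\sqrt{\beta H(0)}$. The matrix $\E\rho$ has trace one, so
\begin{align*}
\log L&=\theta\,\E\tr(F\rho)-H(0)-\tr(\E\rho\log\E\rho)\\
&\le2\theta\sigma\sqrt{\beta H(0)}-H(0)+\log d\;\le\;\beta\sigma^2\theta^2+\log d.
\end{align*}
This proves \eqref{eqn:laplace}. The other two bounds follow from $e^{\theta\|A\|_{op}}\le\tr e^{\theta A}+\tr e^{-\theta A}$ by the inequalities of Markov and Jensen, after optimizing over $\theta$.
\end{proof}

\end{document}
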